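\documentclass{article}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.15in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thmdef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mby}{\mathbf{y}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\mbI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pind}{{p_{\perp}}}
\newcommand{\ptr}{{p_{tr}}}
\newcommand{\pte}{{p_{te}}}
\newcommand{\perfte}{\mathtt{Perf}_{\pte}}

\title{\textbf{Simultaneous Optimality of Uncorrelating Representations\\ from One Likelihood Ratio}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When the dependence between a label and a nuisance variable shifts, the ranking of predictors can shift with it. Puli, Zhang, Oermann, and Ranganath proved that a maximally blocking representation stays best among the uncorrelating representations under all such shifts. They also proved that it maximizes information with the label, and that every other maximizer performs equally well. We give a shorter, self-contained proof of all three statements. A one-line calculation, which integrates out the label twice, shows that the likelihood ratio of a competitor to the maximally blocking representation has mean at most one under every test distribution. The theorem then follows from $\log t\le t-1$ and its equality case.
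\end{abstract}

\section{Introduction}

A nuisance is a variable that affects the covariates and whose association with the label differs from one population to another. For example, the background of a photograph separates cows from penguins in one collection of images and may be misleading in the next. Two predictors can therefore trade places between training and deployment.

\citet{puli2021} identify a class of predictors, those built on \emph{uncorrelating representations}, and a condition under which one member of the class wins on every test distribution. Their main theorem also says that a winner can be found by maximizing mutual information under a single distribution. This is the basis of their algorithm, Nuisance-Randomized Distillation (NuRD).

The theorem has three parts, and the original proof has a stage for each. It first derives a formula for the performance gap in terms of the law of one representation given another. It then turns the gap into a conditional mutual information and expands that into entropies. Last, it derives a new conditional independence and applies the first stage again with the representations exchanged.

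We replace these stages with one inequality. The idea is to bound the mean of a likelihood ratio before taking any logarithm, and to integrate over the label instead of over the representations. The denominator of the ratio then cancels.

In Section~\ref{sec:setup}, we recall the setting and state the theorem. In Section~\ref{sec:ratio}, we state the inequality and explain why it holds. Section~\ref{sec:related} compares the argument with earlier work. The complete proof occupies Appendices~\ref{app:lemma} and~\ref{app:thm} and uses no result from \citep{puli2021}.

\section{Nuisance-Varying Families and Maximal Blocking}\label{sec:setup}

The definitions in this section are those of \citep{puli2021}. Write $\mby$, $\mbz$, and $\mbx$ for the label, nuisance, and covariates. A \emph{nuisance-varying family} $\cF$ consists of distributions
\begin{equation}\label{eq:family}
p_D(\mby,\mbz,\mbx)=p(\mby)\,p_D(\mbz\mid\mby)\,p(\mbx\mid\mby,\mbz)
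\end{equation}
that share their first and last factors. The middle factor is positive and bounded on a common nuisance space. Fix a training distribution $\ptr\in\cF$.

\begin{thmdef}
The \textbf{nuisance-randomized distribution} draws the label and nuisance independently: $\pind(\mby,\mbz,\mbx)=p(\mby)\,\ptr(\mbz)\,p(\mbx\mid\mby,\mbz)$.
\end{thmdef}

\begin{thmdef}
A representation $r(\mbx)$ is \textbf{uncorrelating}, written $r\in\cR(\pind)$, if $\mby\indep_\pind\mbz\mid r(\mbx)$. A representation $r^*$ \textbf{blocks} $r$ if $\mby\indep_\pind r(\mbx)\mid\mbz,r^*(\mbx)$. It is \textbf{maximally blocking} if it blocks every $r\in\cR(\pind)$.
\end{thmdef}

A representation predicts with $\pind(\mby\mid r(\mbx))$. Its performance on $\pte$ is minus the expected KL divergence from $\pte(\mby\mid\mbx)$ to this prediction. Thus performance and information are both expected log-ratios with the same numerator:\footnote{Variables and representations take values in standard Borel spaces, and all maps are measurable. As in \citep{puli2021}, laws of the label are written as densities against a reference measure $dy$, which is counting measure in classification. Appendix~\ref{app:general} removes this convention.}
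\begin{equation}\label{eq:defs}
\perfte(r(\mbx))=\E_\pte\log\frac{\pind(\mby\mid r(\mbx))}{\pte(\mby\mid\mbx)},
\qquad
\mbI_\pind(\mby;r(\mbx))=\E_\pind\log\frac{\pind(\mby\mid r(\mbx))}{p(\mby)}.
\end{equation}
The first lies in $[-\infty,0]$ and the second in $[0,\infty]$.

\paragraph{The optimality theorem.}
The result we prove is Theorem~1 of \citep{puli2021}.

\begin{thm}[Puli, Zhang, Oermann, and Ranganath]\label{thm:main}
Suppose $r^*\in\cR(\pind)$ is maximally blocking. The following hold for every $r\in\cR(\pind)$.
\begin{enumerate}
\item (Simultaneous optimality) $\perfte(r^*(\mbx))\ge\perfte(r(\mbx))$ for all $\pte\in\cF$.
\item (Information maximality) $\mbI_\pind(\mby;r^*(\mbx))\ge\mbI_\pind(\mby;r(\mbx))$.
\item (Information maximality implies simultaneous optimality) If $\mbI_\pind(\mby;r(\mbx))=\mbI_\pind(\mby;r^*(\mbx))$, then $\perfte(r(\mbx))=\perfte(r^*(\mbx))$ for all $\pte\in\cF$.
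\end{enumerate}
\end{thm}

Appendix~\ref{app:thm} gives the proof. Parts 1 and 2 allow infinite values. The hypothesis of part 3 is an equality of finite numbers, as it is in the original proof, which subtracts one from the other. Finiteness is automatic when there are finitely many labels. It cannot be avoided in general: part 3 is false if $\infty=\infty$ counts as equality (Appendix~\ref{app:infinite}).

\section{Reweighting and Likelihood Ratios}\label{sec:ratio}

Theorem~\ref{thm:main} compares two representations under $\pte$ and under $\pind$. We make both comparisons at once.

\paragraph{Reweighting.}
Call $p_w=w(\mby,\mbz)\,\pind$ a \emph{reweighting} if $w\ge0$ and $\E_\pind w(\mby,\mbz)=1$. By \eqref{eq:family}, each $\pte\in\cF$ is a reweighting, with $w=\pte(\mbz\mid\mby)/\ptr(\mbz)$. So is $\pind$, with $w=1$, whether or not it belongs to $\cF$. Anything that holds almost surely under $\pind$ does so under every reweighting.

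\paragraph{The likelihood ratio.}
For two representations $r$ and $r^*$, set
\[
L=\frac{\pind(\mby\mid r(\mbx))}{\pind(\mby\mid r^*(\mbx))}.
\]
A conditional density is almost surely positive and finite at the observed label, so $0<L<\infty$ almost surely.

\begin{lemma}\label{lem:key}
If $r,r^*\in\cR(\pind)$ and $r^*$ blocks $r$, then $\E_{p_w}L\le1$ for every reweighting $p_w$.
\end{lemma}

The proof, in Appendix~\ref{app:lemma}, can be pictured with the cows and penguins. Under $\pind$, the label behaves like a draw from the prediction of $r^*$. Multiplying by $L$ trades it for a draw from the prediction of $r$, losing any mass that $r$ puts on labels ruled out by $r^*$. Because $r$ is uncorrelating, this relabeling leaves the frequency of each animal-background pair unchanged. The weight $w$ sees only that pair, so its mean is still one.

Both gaps in Theorem~\ref{thm:main} are means of $\log L$. Part 1 is therefore the bound $\log L\le L-1$ averaged under $\pte$. Part 2 is the same bound averaged under $\pind$, and part 3 is its equality case.

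\section{Related Work}\label{sec:related}

The closest work is the original proof \citep[Appendix~A.4]{puli2021}, and we know of no other proof of the full theorem. Table~\ref{tab:compare} sets the two arguments side by side.

\begin{table}[ht]
\centering
\caption{The steps behind each part of Theorem~\ref{thm:main}.}
\label{tab:compare}
\smallskip
\begin{tabular}{lp{7.2cm}p{4.8cm}}
\toprule
 & Original proof & This proof\\
\midrule
Part 1 & Show that the law of $r^*$ given $(\mby,\mbz,r)$ is shared across $\cF$; rewrite the gap, in eight steps, as a KL divergence between conditional laws of $r^*$ & Integrate out the label twice; apply $\log t\le t-1$\\
\addlinespace
Part 2 & Identify a conditional mutual information; expand it into entropies; use the independences again & Take $w=1$\\
\addlinespace
Part 3 & Show that $r$ blocks $r^*$; apply the first stage in both directions & Equality forces $L=1$\\
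\bottomrule
\end{tabular}
\end{table}

\paragraph{The original proof.}
We share with \citet{puli2021} the use of the hypotheses to add or remove conditioning variables in the law of the label; these are facts (a) and (b) in Appendix~\ref{app:lemma}. Their proof continues with Bayes' rule inside $\E\log L$, which brings in conditional laws of representations. Bounding $\E L$ avoids those laws. It also needs no entropy identity, chain rule, or data processing inequality. Their longer calculation does yield an exact KL expression for the gap, which the theorem does not assert and we do not derive.

\paragraph{Risk invariance and balancing.}
\citet[Proposition~1]{makar2021} have a short optimality argument for predictors whose risk is the same on all test distributions: within that class, being best on one distribution means being best on all. Related guarantees appear in \citep{veitch2021,schrouff2024,puli2024}. This argument does not give Theorem~\ref{thm:main}, because an uncorrelating representation can have varying risk. For example, let $\mby$ be a fair bit and $\mbz$ be binary, and let $\mbx$ reveal $\mby$ when $\mbz=1$ and be blank otherwise. Then $\mbx$ determines $\mbz$ and so is uncorrelating, but its expected log loss is $\pte(\mbz=0)\log2$.

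\paragraph{Log-optimal betting and Bayesian updating.}
Passing from a ratio with mean at most one to log-optimality and uniqueness is a classical step in portfolio theory \citep[Chapter~16]{cover2006}. The ratio bound is the \emph{numeraire property}, which \citet{larsson2024} develop for e-variables. We borrow that idea. \citet{francetich2014} show that, given the true state, its expected log posterior is at least its log prior; \citet{hart2020} prove related dominance results. The former statement corresponds to the case of Lemma~\ref{lem:key} with $\mbz$ and $r$ constant, after taking logarithms. Our contribution is the observation that uncorrelating and blocking give the numeraire property under all reweightings at once.

\section{Discussion}

All three parts of the optimality theorem follow from one bound on a likelihood ratio. The proof uses only that a test distribution reweights $\pind$ by a function of the label and nuisance. In particular, it does not need $p_D(\mbz\mid\mby)$ to be bounded or the label marginal to stay fixed at test time.

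The bound also controls finite test sets. Fix $r\in\cR(\pind)$ and draw $n$ independent samples, each from any member of $\cF$. The product of their ratios has mean at most one. By Markov's inequality, the total log-likelihood of $r$ exceeds that of $r^*$ by $\log(1/\delta)$ or more with probability at most $\delta$, for every $n$ and every $\delta\in(0,1)$.

\paragraph{Limitations and open questions.}
Like the original, our proof assumes that a maximally blocking representation exists and that the independences hold exactly. NuRD enforces independence through a penalty on an estimated distribution. A version of Lemma~\ref{lem:key} with an error term controlled by that penalty would bring the guarantee closer to the algorithm.

\appendix

\section{Proofs}

\subsection{Key lemma for likelihood ratios}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $q(y)=\pind(y\mid r(\mbx))$ and $q^*(y)=\pind(y\mid r^*(\mbx))$. Under $\pind$:
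\begin{itemize}
\item[(a)] Given $(\mbz,r(\mbx))$, the label has density $q$, because $r$ is uncorrelating.
\item[(b)] Given $(\mbz,r(\mbx),r^*(\mbx))$, the label has density $q^*$. Blocking removes $r(\mbx)$ from the conditioning, and then $\mbz$ drops out because $r^*$ is uncorrelating.
\end{itemize}
Therefore
\begin{equation}\label{eq:key}
\E_{p_w}L
=\E_\pind\!\left[w(\mby,\mbz)\frac{q(\mby)}{q^*(\mby)}\right]
\overset{\text{(b)}}{\le}\E_\pind\!\int w(y,\mbz)\,q(y)\,dy
\overset{\text{(a)}}{=}\E_\pind w(\mby,\mbz)=1.
\end{equation}
Each marked step is the tower property for a nonnegative integrand. In the first, integrating against $q^*$ cancels the denominator on $\{y:q^*(y)>0\}$, and we enlarge this set to all labels.
\end{proof}

\subsection{Optimality of maximally blocking representations}\label{app:thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $r\in\cR(\pind)$ and $\pte\in\cF$. As $\log t\le t-1$, Lemma~\ref{lem:key} gives $\E_\pte\log L\le0$ and $\E_\pind\log L\le0$. By \eqref{eq:defs},
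\begin{align}
\perfte(r(\mbx))&=\perfte(r^*(\mbx))+\E_\pte\log L,\label{eq:perf}\\
\mbI_\pind(\mby;r^*(\mbx))&=\mbI_\pind(\mby;r(\mbx))+\E_\pind[-\log L].\label{eq:info}
\end{align}
Each right side adds two terms of the same sign, so the identities hold even with infinite values. They give parts 1 and 2.

Under the hypothesis of part 3, \eqref{eq:info} gives $\E_\pind\log L=0$. The nonnegative variable $L-1-\log L$ then has $\pind$-mean at most zero, by Lemma~\ref{lem:key}. It vanishes only at $L=1$, so $L=1$ almost surely under $\pind$, and hence under $\pte$. Now \eqref{eq:perf} gives part 3.
\end{proof}

\section{Further details}

The proof above does not depend on this appendix, which examines the two conventions of Section~\ref{sec:setup}.

\subsection{Example where infinite information does not imply optimality}\label{app:infinite}

Let $\mathbf a$ be a discrete variable of infinite entropy, for instance $p(\mathbf a=n)\propto1/(n\log^2n)$ for $n\ge2$. Let $\mathbf b$ be an independent fair bit. Take $\mbx=\mby=(\mathbf a,\mathbf b)$ and let $\mbz$ be constant. Every representation is uncorrelating, and $r^*(\mbx)=\mbx$ is maximally blocking. Both $r^*$ and $r(\mbx)=\mathbf a$ have infinite information with the label, yet their performances are $0$ and $-\log2$.

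\subsection{Labels without a common reference measure}\label{app:general}

Theorem~\ref{thm:main} remains true when the conditional laws of the label have no densities against a fixed measure. Let $Q$ and $Q^*$ be the laws of $\mby$ given $r(\mbx)$ and given $r^*(\mbx)$ under $\pind$. Let $T$ be the law of $\mby$ given $\mbx$ under $\pte$. On standard Borel spaces, the densities below can be chosen jointly measurable in the label and the conditioning variables.

For part 1, let $q,q^*$ be the densities of $Q,Q^*$ against $\mu=Q+Q^*$, and put $L=q(\mby)/q^*(\mby)$. The denominator is still almost surely positive. As $\mu$ depends only on $(r(\mbx),r^*(\mbx))$ and $q\,d\mu=dQ$, display \eqref{eq:key} holds with $\mu(dy)$ in place of $dy$. Let $h,t$ be the densities of $\mu,T$ against $\mu+T$. The two performances are $\E_\pte\log(qh/t)$ and $\E_\pte\log(q^*h/t)$, with densities evaluated at $\mby$ and $\log0=-\infty$. So \eqref{eq:perf} holds, and part 1 follows.

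For parts 2 and 3, we may assume $\mbI_\pind(\mby;r^*(\mbx))<\infty$. Then $Q^*$ has a density $q^*$ against the marginal law of the label. Fact (b) gives $Q=\E_\pind[Q^*\mid r(\mbx)]$, so $Q$ has density $q(y)=\E_\pind[q^*(y)\mid r(\mbx)]$ against the same law. With this reference measure, Appendix~\ref{app:thm} proves part 2 and shows that $L=1$ almost surely under the hypothesis of part 3. By (b), it follows that almost surely $q=q^*$ almost everywhere on $\{q^*>0\}$. Both densities have total mass one, so $Q=Q^*$ almost surely under $\pind$, and hence under $\pte$. The two representations make the same predictions and so have the same performance.

\end{document}
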